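\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\IND}{\mathrm{IND}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}

\title{Fault-tolerant jointly structural input and output selection within a factor independent of the number of failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how few agents of an $n$-agent linear network must be equipped with actuators and sensors for it to remain structurally controllable and structurally observable after any $f\geq1$ of these devices fail. The digraph is arbitrary and all agents have the same cost. Let $\OPT_f$ be this minimum. We give a randomized algorithm, with expected running time $n^{O(f)}$ for fixed $\varepsilon$, that returns a valid placement of at most $(1+\varepsilon)\OPT_f+O(\varepsilon^{-1}\ln(2/\varepsilon))\,\OPT_0$ agents whenever one exists. The approximation ratio is thus bounded by an absolute constant, whereas stacking redundant placements loses a factor linear in $f$. Conversely, there is an absolute $\delta>0$ such that, for every fixed $f\geq1$, achieving ratio $1+\delta$ is NP-hard, even for connected bidirectional networks. The algorithm rests on a rounding theorem for any fixed number of matroids. That theorem also gives a constant-factor approximation, in expected time $n^{O(f)}$, for the smallest fault-tolerant basis of an arbitrary matroid.
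\end{abstract}

\section{Introduction}\label{sec:intro}

Vehicle teams, sensor networks and other multi-agent dynamical systems (MADS) are often operated through a few \emph{leaders}, which carry the equipment needed to receive commands and report measurements. The leaders must make the whole network controllable and observable. When only the pattern of interconnections is known, these properties are understood in the structural sense~\cite{lin,pequito}.

Ramos, Aguiar and Pequito~\cite{ramos} pointed out that the cost of such a design is the number of equipped agents, so that inputs and outputs should be selected together. They solved this joint problem for strongly connected networks with one weighted matching. A minimum placement, however, has no reserve: it fails as soon as one leader loses its equipment. Their paper closes by asking about networks that are not strongly connected, and about efficient designs that withstand input and output failures.

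Failures have been studied mainly for actuators or sensors alone. Liu et al.~\cite{liu} start from a minimum placement and then add backups, and they observe that the first step affects the quality of the result. Wang and Dong~\cite{wang} describe robust actuator placement through the dual matching matroid and give approximate and exact algorithms. Zhang, Xia and Liu~\cite{zhang} show that even computing how many sensor failures a given system tolerates is NP-hard. In the language of matroids, the one-sided rank condition asks for a \emph{fault-tolerant basis}, a notion studied by Bentert et al.~\cite{bentert}. Stacking $f+1$ successive bases tolerates $f$ failures whenever any set does, and gives a ratio of order $f$. For graphic matroids, where the problem is that of a smallest $(f+1)$-edge-connected spanning subgraph, much better ratios are known~\cite{gabow}. To our knowledge, no ratio independent of both $f$ and the number of agents was known for general matroids, or for actuator placement alone.

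This leads to the following research question.
\begin{description}
\item[\textsf{\textbf{RQ}}] Can leaders that tolerate $f$ failures be selected, in polynomial time for each fixed $f$, with a loss of optimality that does not grow with $f$?
\end{description}

We show that they can, on every digraph and for equal agent costs. Write $\OPT_f$ for the least number of leaders that tolerate $f$ failures, so that $\OPT_0$ is the quantity studied in~\cite{ramos}. For a feasible instance with $n$ agents, Theorem~\ref{th:main} finds, in expected time $n^{O(f)}$, a valid placement of size
\begin{equation}\label{eq:sqrt}
\OPT_f+O\!\left(\sqrt{\OPT_f\,\OPT_0\,\ln\frac{2\,\OPT_f}{\OPT_0}}\right).
\end{equation}
The implied constant is absolute. Hence the ratio is always bounded, and it tends to one as fault tolerance becomes expensive, that is, as $\OPT_f/\OPT_0$ grows. The latter property needs a joint design: combining \emph{optimal} actuator and sensor placements can lose a factor arbitrarily close to two. Theorem~\ref{th:hard} shows that, unless P${}={}$NP, a constant loss is unavoidable for every fixed $f\geq1$. Our guarantee extends to arbitrary matroids, and there an exponent linear in $f$ is necessary in the oracle model (Proposition~\ref{prop:queries}).

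The main tool is a rounding theorem (Theorem~\ref{th:round}). Random sampling in matroids goes back to Karger~\cite{karger}, and the sparsifiers of~\cite{quanrud,khanna} preserve the same kind of constraints as ours. Those sparsifiers lose logarithmic factors and reweight elements, whereas an agent can be equipped only once. We instead let a sample violate some constraints, and prove that a fractional vector of small mass repairs all of them at once. Alternating sampling with linear programming is the scheme of iterated randomized rounding~\cite{byrka}. Lemma~\ref{lem:sample} is a sample compression argument in the spirit of~\cite{floyd}. Lemma~\ref{lem:repair} combines duality with random unions, two ingredients that Brakensiek and Guruswami~\cite{brakensiek} also use for sparsification.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} contains the algorithm, its analysis and the lower bounds. Section~\ref{sec:examples} compares the guarantee with stacked and decoupled designs, and Section~\ref{sec:conclusion} lists what remains open.

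\subsection*{Notation}

Let $E=\{1,\ldots,n\}$. For $x\in\mathbb R^E$ and $S\subseteq E$, we write $x(S)=\sum_{e\in S}x_e$, and $\one_S$ is the indicator vector of $S$. Inequalities, products and maxima of vectors are taken entrywise.

A \emph{structural matrix} $\bar A\in\{0,\star\}^{n\times n}$ has an independent free parameter at each $\star$. Its digraph $\mathcal G(\bar A)$ has vertex set $E$ and an edge from $i$ to $j$ when $\bar A_{ji}=\star$. A strongly connected component is a \emph{source} if no edge enters it, and a \emph{sink} if no edge leaves it. A set of rows is \emph{matchable} if one can choose a $\star$ in each of them, in distinct columns. Matchable sets of columns are defined likewise. The diagonal structural matrix with a $\star$ exactly at the positions in $S$ is $\bar{\mathbb I}_n^S$.

For a matroid $M$ on $E$, we write $\rk$ for rank, $\cl$ for closure, and $M|F$ for the restriction to $F$. Matroids are accessed through rank oracles. Let
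\[
\mathcal U(M)=\{E\setminus F:\ F\text{ is a flat of }M\},
\]
and let $\IND(M)=\{b\geq0:\ b(T)\leq\rk(T)\text{ for all }T\subseteq E\}$. We use three standard facts~\cite{schrijver}.
\begin{itemize}
\item[(M1)] A set spans $M$ if and only if it meets every \emph{cocircuit}, that is, the complement of every flat of rank $\rk(E)-1$.
\item[(M2)] The family $\mathcal U(M)$ contains $\emptyset$ and is closed under unions. If $U\in\mathcal U(M)$ and $F\subseteq E$, then $U\cap F\in\mathcal U(M|F)$.
\item[(M3)] For rational $u\geq0$, a maximal vector $b$ of $\{b\in\IND(M):b\leq u\}$ can be found in polynomial time. Let $F$ be the union of the sets $T$ with $b(T)=\rk(T)$. Then $b=u$ outside $F$, and on $F$ the vector $b$ is a convex combination of indicator vectors of bases of $M|F$.
\end{itemize}

\section{Problem statement}\label{sec:problem}

Consider a MADS with one state variable per agent,
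\[
\mathbf x(t+1)=A\mathbf x(t)+B_{\mathcal I}\mathbf u(t),\qquad \mathbf y(t)=C_{\mathcal J}\mathbf x(t),
\]
where $A$, $B_{\mathcal I}$ and $C_{\mathcal J}$ have the patterns $\bar A$, $\bar{\mathbb I}_n^{\mathcal I}$ and $\bar{\mathbb I}_n^{\mathcal J}$. Thus each agent in $\mathcal I$ has one dedicated actuator, and each agent in $\mathcal J$ has one dedicated sensor. A failure removes a device and leaves $A$ unchanged. Nothing below changes in continuous time.

\medskip
\noindent$\mathcal P_f$\quad Given $\bar A$ and an integer $f\geq0$, minimize $|\mathcal I\cup\mathcal J|$ over $\mathcal I,\mathcal J\subseteq E$, subject to
\[
\big(\bar A,\ \bar{\mathbb I}_n^{\mathcal I\setminus\mathcal F},\ \bar{\mathbb I}_n^{\mathcal J\setminus\mathcal F}\big)\ \text{ being structurally controllable and observable}
\]
for every $\mathcal F\subseteq E$ with $|\mathcal F|\leq f$.
\medskip

We denote the optimal value by $\OPT_f$. Controllability involves only the actuators and observability only the sensors. The constraint is therefore the same whether $f$ individual devices fail or $f$ agents lose both devices. Additional devices never hurt, so we may take $\mathcal I=\mathcal J=S$, and we then call $S$ \emph{feasible}. We make no assumption on $\mathcal G(\bar A)$. For $f\geq1$ there may be no feasible set, and the algorithm will detect this.

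\section{Fault-tolerant jointly structural input and output selection}\label{sec:main}

We start from the classical criterion, specialized to dedicated devices.

\begin{lemma}[\cite{lin,pequito}]\label{lem:criterion}
The pair $(\bar A,\bar{\mathbb I}_n^S)$ is structurally controllable if and only if the rows $E\setminus S$ of $\bar A$ are matchable and $S$ meets every source component of $\mathcal G(\bar A)$. It is structurally observable if and only if the columns $E\setminus S$ are matchable and $S$ meets every sink component.\hfill$\circ$
\end{lemma}

Each of these four conditions says that $S$ spans a matroid. Let $M_1$ and $M_2$ be the duals of the transversal matroids of matchable rows and of matchable columns. Let $M_3$ and $M_4$ be the matroids in which the rank of a set is the number of source components, respectively sink components, that it meets. All four rank functions can be evaluated in polynomial time, and each matroid has rank at most $\OPT_0$.

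Given any matroids $M_1,\ldots,M_k$ on $E$, call $S$ \emph{$f$-tolerant} if $S\setminus\mathcal F$ spans each of them whenever $|\mathcal F|\leq f$. The feasible sets of $\mathcal P_f$ are the $f$-tolerant sets of the four matroids above. For $k=1$, the smallest $f$-tolerant sets are the fault-tolerant bases of~\cite{bentert}. The next lemma reduces the problem to an explicit covering program.

\begin{lemma}\label{lem:list}
Let $f\geq1$ and fix a basis $T_j$ of each $M_j$. Let $\mathcal D$ consist, for all $j$, of the cocircuits $D$ of $M_j$ with $|D\cap T_j|\leq f$, and let
\[
Q_f=\{x\in[0,1]^E:\ x(D)\geq f+1\text{ for all }D\in\mathcal D\}.
\]
The family $\mathcal D$ can be listed in time $k\,n^{O(f)}$. Every $f$-tolerant set $S$ satisfies $\one_S\in Q_f$. Conversely, if $\one_S\in Q_f$, then $S\cup T_1\cup\cdots\cup T_k$ is $f$-tolerant.\hfill$\circ$
\end{lemma}

\begin{proof}
By (M1), a set is $f$-tolerant exactly when it has at least $f+1$ elements in every cocircuit of every $M_j$. The cocircuits of $M_j$ outside $\mathcal D$ contain at least $f+1$ elements of $T_j$. This proves the last two claims.

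Let $D$ be a cocircuit of $M_j$, and suppose that $J=D\cap T_j$ has at most $f$ elements. The set $T_j\setminus J$ extends to a basis of the flat $E\setminus D$ by adding a set $K$ of $|J|-1$ elements. Hence $D=E\setminus\cl((T_j\setminus J)\cup K)$, and it suffices to try all such pairs $(J,K)$.
\end{proof}

We will round a more general kind of program. Let $M_1,\ldots,M_k$ have rank at most $r$, where $1\leq r\leq n$. Let $\mathcal D\subseteq\bigcup_j\mathcal U(M_j)$ be arbitrary, give each $D\in\mathcal D$ a demand $d_D\in\{0,\ldots,n\}$, and set
\begin{equation}\label{eq:Q}
Q=\{x\in[0,1]^E:\ x(D)\geq d_D\text{ for all }D\in\mathcal D\},\qquad \LP=\min_{x\in Q}x(E).
\end{equation}
In Algorithm~\ref{alg:round}, to \emph{sample} a set means to include each element independently with the stated probability.

\begin{algorithm}[ht]
\caption{Rounding with fractional repairs}\label{alg:round}
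\begin{algorithmic}[1]
\STATE \textbf{input}: $M_1,\ldots,M_k$, a nonempty $Q$ as in~\eqref{eq:Q}, and $\varepsilon\in(0,1]$
\STATE \textbf{output}: a set $S$ with $\one_S\in Q$
\STATE \textbf{set} $L=\lceil\ln(64k)\rceil$, \ $\theta=1/\lceil100Lk/\varepsilon\rceil$, \ $\lambda=\lceil6\ln(1/\theta)\rceil$, \ $\tau_i=2L\,4^i$
\STATE \textbf{compute} $x\in Q$ with $x(E)=\LP$
\STATE \textbf{compute}, for each $j$, a maximal $b^j\in\IND(M_j)$ with $b^j\leq\frac{\theta}{\lambda}(\one_E-x)$
\STATE \textbf{sample} $R_0$ with probabilities $p_e=\min\big\{1,\ (1-\theta)^{-2}\big(x_e+\frac{\lambda}{\theta}\sum_jb^j_e\big)\big\}$
\STATE \textbf{compute} $z\geq0$ minimizing $z(E)$ subject to $\one_{R_0}+z\in Q$\label{st:first}
\STATE \textbf{set} $S_1=R_0\cup\{e:z_e>1/2\}$ and $E'=E\setminus S_1$
\STATE \textbf{select} a basis $B_j$ of each $M_j|E'$, and \textbf{set} $B=\bigcup_jB_j$, \ $z^1=z\one_{E'\setminus B}$, \ $i=1$
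\WHILE{$z^i(E)\geq1$}
\STATE \textbf{sample} $R_i$ with probabilities $\min\{1,4\tau_iz^i_e\}$, and \textbf{set} $S_{i+1}=S_i\cup R_i$
\STATE \textbf{compute} $z^{i+1}$ minimizing $z^{i+1}(E)$ subject to\label{st:later}
\[
0\leq z^{i+1}\leq\tfrac12\one_{E\setminus(S_{i+1}\cup B)},\qquad \one_{S_{i+1}}+(1-2^{-i-1})\one_B+z^{i+1}\in Q
\]
\STATE \textbf{set} $i=i+1$
\ENDWHILE
\STATE \textbf{return} $S=S_i\cup B$
\end{algorithmic}
\end{algorithm}

The first sample is only slightly larger than the fractional solution, so it will usually violate some constraints. Step~\ref{st:first} repairs them fractionally. The loop then samples the repair, repairs the new sample, and so on. The sampling rates grow geometrically, but the masses of the repairs shrink faster. The bases in $B$ are paid for once, while their weight is released gradually, which gives every round some slack of its own.

\begin{theorem}\label{th:round}
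Algorithm~\ref{alg:round} stops almost surely and returns a set $S$ with $\one_S\in Q$. With probability at least $1/2$,
\begin{equation}\label{eq:round}
|S|\ \leq\ (1+\varepsilon)\LP+\frac{4k\lambda}{\theta}\,r .
\end{equation}
Here $4k\lambda/\theta\leq C_k\,\varepsilon^{-1}\ln(2/\varepsilon)$ for a constant $C_k$ that depends only on $k$.\hfill$\circ$
\end{theorem}

The proof uses two lemmas. The first bounds the worst deficit of a random sample over all complements of flats.

\begin{lemma}\label{lem:sample}
Let $M$ be a matroid of rank at most $r$, let $b$ be a convex combination of indicator vectors of its bases, and let $\lambda\geq0$. Attach to the elements independent, finitely valued random variables $w_e$ with $\Ex\exp(w_e)\leq1$, and let $\sigma=\sum_e\Pr(w_e<0)$. Then
\[
\Ex\max_{U\in\mathcal U(M)}\big[w(U)-\lambda b(U)\big]\ \leq\ \exp(-\lambda/2)\,(\sigma+r).
\]
\hfill$\circ$
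\end{lemma}

\begin{proof}
The left side is convex in $b$, so we may assume that $b=\one_T$ for a basis $T$. Let $R=\{e:w_e<0\}$. For $J\subseteq T$ and any set $K$, let $U_{J,K}$ be the complement of $\cl((T\setminus J)\cup K)$. This set is deterministic and disjoint from $K$.

Take $U\in\mathcal U(M)$ with complementary flat $F$, and put $J=T\cap U$. Extend $T\setminus J$ to a basis of $(T\cup R)\cap F$ by adding a set $K\subseteq R$. No independent set is larger than $T$, so $|K|\leq|J|$. The closure of $(T\setminus J)\cup K$ lies in $F$ and contains $R\cap F$. Hence $U_{J,K}\supseteq U$, and no element of $U_{J,K}\setminus U$ is in $R$. It follows that $w(U)\leq w(U_{J,K})$.

Writing $X$ for the maximum in the statement, we obtain
\[
\exp(X)\leq\sum_{J\subseteq T}\ \sum_{|K|\leq|J|}\exp(-\lambda|J|)\,\one[K\subseteq R]\,\exp\big(w(U_{J,K})\big).
\]
The last two factors are independent, and the last one has expectation at most one. Let $\gamma=\exp(-\lambda/2)$ and $\pi_e=\Pr(w_e<0)$. Since $\exp(-\lambda|J|)\leq\gamma^{|J|}\gamma^{|K|}$ when $|K|\leq|J|$,
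\[
\Ex\exp(X)\leq\sum_{J\subseteq T}\gamma^{|J|}\sum_K\prod_{e\in K}\gamma\pi_e\leq(1+\gamma)^r\prod_e(1+\gamma\pi_e)\leq\exp\big(\gamma(r+\sigma)\big).
\]
Jensen's inequality completes the proof.
\end{proof}

In a general set system, small individual deficits may be expensive to repair, because many disjoint sets can be deficient. In a family closed under unions, those deficits would add up within a single member. The second lemma makes this argument work for overlapping sets.

\begin{lemma}\label{lem:repair}
Let $\mathcal U$ be a family of subsets of $E$ that contains $\emptyset$ and is closed under unions. Let $a,s\geq0$ be vectors, let $\theta\in(0,1)$, and let $\Delta=\max_{U\in\mathcal U}[a(U)-s(U)]$. There is a vector $q$ with $0\leq q\leq(1-\theta)a$ and $q(E)\leq\Delta/(2\theta)$ such that
\[
(1-\theta)\,a(U)\leq s(U)+q(U)\qquad\text{for all }U\in\mathcal U.
\]
\hfill$\circ$
\end{lemma}

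\begin{proof}
Let $c=(1-\theta)a$. Minimize $q(E)$ subject to $0\leq q\leq c$ and $q(U)\geq c(U)-s(U)$ for all $U\in\mathcal U$. This program is feasible, since $q=c$ is allowed. By linear programming duality, there are multipliers $\mu_U\geq0$ such that, with $v_e=\sum_{U\ni e}\mu_U$, its optimal value is
\[
q^\ast=\min_{0\leq q\leq c}\sum_e\big[q_e+v_e(c_e-s_e-q_e)\big]=\sum_e\big[c_e\min\{v_e,1\}-s_ev_e\big].
\]
Select each $U\in\mathcal U$ independently with probability $1-\exp(-2\theta\mu_U)$. The union $W$ of the selected sets belongs to $\mathcal U$, and $\Pr(e\in W)=1-\exp(-2\theta v_e)$. This expression is concave and increasing in $v_e$, and $1-\exp(-2\theta)\geq2\theta(1-\theta)$. Therefore
\[
2\theta(1-\theta)\min\{v_e,1\}\leq\Pr(e\in W)\leq2\theta v_e .
\]
We conclude that $\Delta\geq\Ex[a(W)-s(W)]\geq2\theta q^\ast$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:round}]
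\emph{Validity.} The polytope $Q$ is closed upward in $[0,1]^E$, so the program in step~\ref{st:first} is feasible. At the start of round $i$, the sets $S_i$, $B$ and the support of $z^i$ are disjoint, every entry of $z^i$ is at most $1/2$, and
\begin{equation}\label{eq:inv}
\one_{S_i}+(1-2^{-i})\one_B+z^i\in Q .
\end{equation}
For $i=1$ this holds because the vector in~\eqref{eq:inv} is at least $\one_{R_0}+z$. Step~\ref{st:later} preserves these properties, and its program is feasible because $z^i\one_{E\setminus R_i}$ is admissible. When $z^i(E)<1$, relation~\eqref{eq:inv} gives $|(S_i\cup B)\cap D|>d_D-1$ for every $D\in\mathcal D$. The demands are integers, so $\one_S\in Q$.

\smallskip
\emph{The first repair.} Define
\[
a=(1-\theta)^{-1}x\,\one_{E\setminus R_0},\qquad s=(\one_E-x)\one_{R_0},\qquad \Delta_j=\max_{U\in\mathcal U(M_j)}[a(U)-s(U)].
\]
Fix $j$, put $h=(\lambda/\theta)b^j$, so that $0\leq h\leq\one_E-x$, and let $w=\theta(a-s+h)$. The entries of $w$ are independent. They are nonnegative outside $R_0$ and nonpositive on $R_0$.

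We claim that $\Ex\exp(w_e)\leq1$. This is clear if $p_e=1$. Otherwise, let $g_e=x_e/(1-\theta)+h_e$. Then $g_e\leq(1-\theta)p_e$ and $w_e\leq\theta(g_e-\one[e\in R_0])$. Using $1-\exp(-\theta)\geq\theta(1-\theta)$, we get
\[
\Ex\exp(w_e)\leq\exp\big(\theta g_e-p_e(1-\exp(-\theta))\big)\leq1 .
\]

Let $F$ be the set that (M3) associates with $b^j$. Outside $F$ we have $h_e=1-x_e$, hence $p_e=1$ and $a_e=0$. Thus, for every $U\in\mathcal U(M_j)$,
\[
\theta\,[a(U)-s(U)]\leq\theta\,[a(U\cap F)-s(U\cap F)]=w(U\cap F)-\lambda b^j(U\cap F).
\]
By (M2), Lemma~\ref{lem:sample} applies to $M_j|F$, with $\sigma\leq p(E)$. Since $\exp(-\lambda/2)\leq\theta^3$, it gives $\Ex\Delta_j\leq\theta^2(p(E)+r)$.

Lemma~\ref{lem:repair} now provides a vector $q^j$ with $0\leq q^j\leq x\one_{E\setminus R_0}$ and $q^j(E)\leq\Delta_j/(2\theta)$ such that $x(U\setminus R_0)\leq s(U)+q^j(U)$ for all $U\in\mathcal U(M_j)$. Equivalently,
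\[
x(U)\leq|U\cap R_0|+q^j(U)\qquad\text{for all }U\in\mathcal U(M_j).
\]
So $\max_jq^j$ is admissible in step~\ref{st:first}, and
\begin{equation}\label{eq:first}
\Ex\,z(E)\leq\tfrac12k\theta\,(p(E)+r).
\end{equation}

\smallskip
\emph{The later repairs.} For the analysis, let the loop run forever. Condition on everything before round $i$, and now define
\[
a=2z^i\one_{E\setminus R_i},\qquad s=\tfrac12\one_{R_i}+2^{-i-1}\one_B,\qquad w=\tau_i\big(a-\tfrac12\one_{R_i}\big),
\]
with $\Delta_j$ defined from $a$ and $s$ as before. These three vectors vanish outside $E'$. Let $\pi=\min\{1,4\tau_iz^i_e\}$. If $\pi=1$, then $w_e<0$. Otherwise,
\[
\Ex\exp(w_e)=(1-\pi)\exp(\pi/2)+\pi\exp(-\tau_i/2)\leq(1-\pi/2)+\pi/2=1,
\]
where we used $1-\pi\leq(1-\pi/2)^2$ and $(1-\pi/2)\exp(\pi/2)\leq1$.

Since $\tau_i2^{-i-1}=L2^i$, every $U\in\mathcal U(M_j)$ satisfies
\[
\tau_i\,[a(U)-s(U)]\leq w(U\cap E')-L2^i\,|U\cap B_j| .
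\]
Lemma~\ref{lem:sample}, applied to $M_j|E'$ with the basis $B_j$ and with $L2^i$ in place of $\lambda$, yields
\[
\Ex\Delta_j\leq\tau_i^{-1}\exp(-L2^{i-1})\,\big(4\tau_iz^i(E)+r\big).
\]
Lemma~\ref{lem:repair}, with $1/2$ in place of $\theta$, gives $q^j$ with $0\leq q^j\leq z^i\one_{E\setminus R_i}$ and $q^j(E)\leq\Delta_j$ such that $z^i(U\setminus R_i)\leq s(U)+q^j(U)$. Adding $z^i(U\cap R_i)\leq\frac12|U\cap R_i|$, we find
\[
z^i(U)\leq|U\cap R_i|+2^{-i-1}|U\cap B|+q^j(U)\qquad\text{for all }U\in\mathcal U(M_j).
\]
Together with~\eqref{eq:inv}, this shows that $\max_jq^j$ is admissible in step~\ref{st:later}. Hence $z^{i+1}(E)\leq\sum_j\Delta_j$.

Remove the conditioning and let $m_i=4\tau_i\,\Ex\,z^i(E)$. We have $\tau_{i+1}=4\tau_i$, $\exp(-L)\leq1/(64k)$ and $2^{i-1}\geq i$, so
\[
m_{i+1}\leq16k\exp(-L2^{i-1})(m_i+r)\leq4^{-i}(m_i+r).
\]
Every partial sum $\Sigma$ of the $m_i$ therefore satisfies $\Sigma\leq m_1+\Sigma/4+r/3$. As $m_1\leq32L\,\Ex\,z(E)$, it follows that
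\begin{equation}\label{eq:sum}
\sum_{i\geq1}\Ex|R_i|\leq\sum_{i\geq1}m_i\leq43L\,\Ex\,z(E)+r .
\end{equation}
Moreover, $z(E)\leq n$ and $r\leq n$, so Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr\big(z^i(E)\geq1\big)\leq\frac{m_i}{4\tau_i}\leq6n\,4^{-i}.
\end{equation}
In particular, the algorithm stops almost surely.

\smallskip
\emph{The size of the output.} We have $|S_1|\leq|R_0|+2z(E)$, $|B|\leq kr$ and $L\geq5$. By~\eqref{eq:first} and~\eqref{eq:sum},
\[
\Ex|S|\leq p(E)+22Lk\theta\,(p(E)+r)+(k+1)r .
\]
Also, $p(E)\leq(1-\theta)^{-2}(\LP+k\lambda r/\theta)$, because $b^j(E)\leq r$. The choice of $\theta$ gives $22Lk\theta\leq0.22\,\varepsilon$ and $\theta\leq\varepsilon/500$, whence $(1+22Lk\theta)(1-\theta)^{-2}\leq1+\varepsilon/2$. Consequently,
\[
\Ex|S|\leq\Big(1+\frac\varepsilon2\Big)\LP+\Big(\frac{3k\lambda}{2\theta}+k+2\Big)r\leq\Big(1+\frac\varepsilon2\Big)\LP+\frac{2k\lambda}{\theta}\,r .
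\]
Since $\one_S\in Q$, the variable $|S|-\LP$ is nonnegative. Markov's inequality applied to it proves~\eqref{eq:round}. The bound on $4k\lambda/\theta$ follows from the definitions of $\theta$ and $\lambda$.
\end{proof}

We turn to the running time. From here on, $1/\varepsilon$ is a positive integer.

\begin{proposition}\label{prop:time}
For fixed $k$, a set $S$ that satisfies $\one_S\in Q$ and~\eqref{eq:round} can be found in expected time polynomial in $n$, $|\mathcal D|$ and $1/\varepsilon$.\hfill$\circ$
\end{proposition}

\begin{proof}
The steps before the loop take polynomial time, by linear programming and (M3). Round $i$ solves one linear program with $n$ variables, $|\mathcal D|+O(n)$ constraints, and data of $O(i+\log n)$ bits. By~\eqref{eq:tail}, the number of rounds is $O(\log n)$ with a geometric tail. We repeat the algorithm until~\eqref{eq:round} holds, which takes at most two runs in expectation.
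\end{proof}

We can now answer the research question.

\begin{theorem}\label{th:main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Given any $\bar A$, any $f\geq1$ and $\varepsilon$, the algorithm runs in expected time $n^{O(f)}\mathrm{poly}(1/\varepsilon)$. It either reports correctly that $\mathcal P_f$ is infeasible, or returns a feasible set $S$ with
\begin{equation}\label{eq:main}
|S|\leq(1+\varepsilon)\,\OPT_f+C\,\frac{\ln(2/\varepsilon)}{\varepsilon}\,\OPT_0 .
\end{equation}
In particular, the size~\eqref{eq:sqrt}, which is $O(\OPT_f)$, is attained in expected time $n^{O(f)}$.

The same statements hold for the smallest $f$-tolerant set of any $k$ matroids given by rank oracles, with constants that depend only on $k$.\hfill$\circ$
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:criterion}, it suffices to treat $k$ matroids. Let $r$ be their largest rank. If $r=0$, return the empty set. Otherwise $1\leq r\leq\OPT_0$.

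Build $Q_f$ as in Lemma~\ref{lem:list}. An $f$-tolerant set exists if and only if $\one_E\in Q_f$, and in that case $\LP\leq\OPT_f$. Apply Proposition~\ref{prop:time} to $Q_f$ and add $T_1,\ldots,T_k$ to the result. This adds at most $kr$ elements and gives an $f$-tolerant set, which proves~\eqref{eq:main}.

For~\eqref{eq:sqrt}, run the algorithm for $1/\varepsilon=1,\ldots,n$ and keep the smallest set. Let $t=\OPT_f/\OPT_0\in[1,n]$. One of the values tried is $1/\varepsilon=\lfloor\sqrt{t/\ln(2t)}\rfloor$. For this value, both $\varepsilon t$ and $\varepsilon^{-1}\ln(2/\varepsilon)$ are $O(\sqrt{t\ln(2t)})$.
\end{proof}

Next, we show that the loss of a constant factor cannot be avoided. In contrast with the case $f=0$ solved in~\cite{ramos}, strong connectivity does not help.

\begin{theorem}\label{th:hard}
There is an absolute $\delta>0$ such that, for every fixed $f\geq1$, approximating $\OPT_f$ within a factor $1+\delta$ is NP-hard. This holds even for feasible instances in which $\mathcal G(\bar A)$ is connected and bidirectional.\hfill$\circ$
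\end{theorem}

\begin{proof}
For a graph $H=(V,E_H)$ with $N$ vertices, let $\mathrm{pc}(H)$ be the least number of vertex-disjoint paths that cover $V$. For some $\delta_0>0$, it is NP-hard to approximate the traveling salesman problem with distances one and two within $1+\delta_0$~\cite{py,almss}. If $H$ is the graph of unit distances, the optimal tour has length $N+\mathrm{pc}(H)$, or one less when $H$ has a Hamiltonian cycle. The quantity $N+\mathrm{pc}(H)$ is additive over components, and graphs of bounded size can be treated exactly. So it suffices to build, for every connected $H$ with $N\geq2$, a network with
\begin{equation}\label{eq:pc}
N+\mathrm{pc}(H)\leq\OPT_f\leq N+\mathrm{pc}(H)+f-1 .
\end{equation}
The theorem then follows with $\delta=\delta_0/2$.

\emph{The network.} Let $X$ consist of the vertices of $H$, its edges, and $f-1$ \emph{global} elements. A vertex \emph{touches} itself, an edge touches its two ends, and a global element touches every vertex. The agents are the elements of $X$ and one relay $y_a$ for each $a\in X\setminus V$. Join $y_a$, in both directions, to $a$ and to the vertices that $a$ touches. This network is connected.

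The row of $y_a$ can always be matched to column $a$. Rows in $X$ must be matched to relays, and an element $a\in X\setminus V$ can use only $y_a$. By Lemma~\ref{lem:criterion}, a set $S$ gives structural controllability and observability exactly when the vertices can be assigned distinct elements of $S\cap X$ that touch them. By Hall's theorem, $S$ is feasible for $\mathcal P_f$ if and only if every nonempty $W\subseteq V$ is touched by at least $|W|+f$ elements of $S\cap X$.

\emph{Upper bound.} Take a minimum path cover. For each path with at least two vertices, select its edges and its two end vertices. For each one-vertex path, select that vertex and one incident edge. By minimality, this edge does not lead to another one-vertex path. So each path has its own selected elements, and these number $N+\mathrm{pc}(H)$ in total. Every nonempty set $W$ of vertices of one path is touched by at least $|W|+1$ elements selected for that path. Adding the global elements therefore gives a feasible set.

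\emph{Lower bound.} Let $S$ be feasible and let $S'=S\cap(V\cup E_H)$. Every nonempty $W\subseteq V$ is touched by at least $|W|+1$ elements of $S'$. Consider a component of $(V,S'\cap E_H)$ with $N'$ vertices, touched by $N'+\kappa$ elements of $S'$. Then $\kappa\geq1$ and $N'\geq2$. We show that $\kappa$ disjoint paths cover this component. Summing over the components then proves~\eqref{eq:pc}.

Take a rooted depth-first search tree of the component, and call its childless vertices leaves. Exactly $\kappa+1$ of the elements touching the component are not tree edges. Every leaf is touched by one of them, and none of them touches two leaves. Hence there are at most $\kappa+1$ leaves. The tree splits into downward paths, one ending at each leaf, so we are done unless there are exactly $\kappa+1\geq2$ leaves. In that case every non-tree element touches a leaf.

If the root has at least two children, join its path to the path that starts at another child. If it has one child, then a non-tree element touches the root, and this element must be an edge from the root to a leaf $\ell$. Split the tree so that the path of the root ends at a different leaf, and use that edge to join it to the path ending at $\ell$. In both cases, $\kappa$ paths remain.
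\end{proof}

Finally, for general matroids, the exponent in the running time must grow linearly with $f$, whichever constant ratio is sought.

\begin{proposition}\label{prop:queries}
Let $c\geq1$, let $m>f\geq10c$ be integers, and put $n=(f+1)m$ and $j=\lfloor f/(10c)\rfloor$. Suppose that a randomized algorithm, on every $n$-element matroid that has an $f$-tolerant set, returns one of size at most $c\,\OPT_f$ with probability at least $2/3$. Then it makes at least $(m/f)^j/5$ rank queries in the worst case.\hfill$\circ$
\end{proposition}

\begin{proof}
Let $Z$ be a uniformly random $j$-subset of $\{1,\ldots,m\}$. On $\{1,\ldots,m\}$, let $M_0$ and $M_Z$ be the duals of the matroids with rank functions
\[
T\mapsto\min\{f,|T|\}\qquad\text{and}\qquad T\mapsto\min\{f,|T|-\one[Z\subseteq T]\}.
\]
Their ranks differ on a set only if its complement has at most $f$ elements and contains $Z$. For a fixed set, this has probability at most $(f/m)^j$.

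Replace each element by $f+1$ parallel copies, so that both matroids have $f$-tolerant sets. In $M_0$, one copy of each element suffices. In $M_Z$, the copies of the elements of $Z$ form a cocircuit, so more than $f$ of them are needed.

Run an algorithm that makes at most $q$ queries on both matroids, with the same random bits. The two runs differ with probability at most $q(f/m)^j$. The output on $M_0$ is independent of $Z$, and it has more than $cm$ elements with probability at most $1/3$. An output with at most $cm$ elements contains, in expectation, at most $cj\leq f/10$ copies of elements of $Z$. It is therefore $f$-tolerant for $M_Z$ with probability at most $1/10$. Hence $2/3\leq q(f/m)^j+1/3+1/10$, which gives the claim.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

We compare Theorem~\ref{th:main} with two natural designs. The first stacks minimum placements, and the second treats actuators and sensors separately.

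\subsection{Example 1}

Consider the complete bipartite bidirectional network with sides $X$ and $Y$, where $|X|=(f+1)\nu$ and $|Y|=f\nu$ for some $f,\nu\geq1$. By Lemma~\ref{lem:criterion}, a set of leaders gives structural controllability and observability exactly when it contains at least $\nu$ agents of $X$. Thus $\OPT_0=\nu$ and $\OPT_f=\nu+f$.

Stacking $f+1$ disjoint minimum placements uses $(f+1)\nu$ agents, so its ratio tends to $f+1$ as $\nu$ grows. Theorem~\ref{th:main} uses $O(\nu+f)$ agents.

\subsection{Example 2}

In this example, \emph{every} pair of separately optimal placements is far from jointly optimal. Let $g\geq3$ and $f=g^2-g-1$. Let $W$ consist of $g$ groups of $g$ agents, each group with a designated head. Let $P$ and $P'$ be two further sets of $f+2$ agents, and let $a\mapsto a'$ be an involution that exchanges $P$ with $P'$ and fixes $W$ pointwise. Fix a two-element set $Z\subset P$.

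For each $a\in(W\cup P\cup P')\setminus Z$, add a relay $y_a$ that receives from
\[
N_a=\begin{cases}
\{a\}\cup Z&\text{if $a$ is a head or $a\in P\setminus Z$,}\\
\{a,\ \text{the head of its group}\}&\text{if $a\in W$ is not a head,}\\
\{a\}&\text{if $a\in P'$,}
\end{cases}
\]
and sends to $\{v':v\in N_a\}$. Each agent of $Z$ reaches, and is reached from, every agent, so the network is strongly connected.

For generic weights, $\ker A$ has dimension two and is parametrized by the two coordinates in $Z$. The coordinates of the heads and of $P$ are pairwise nonproportional linear forms on this kernel. The other coordinates in a group are nonzero multiples of that of its head, and the coordinates of $P'$ and of the relays vanish. Hence sensors give structural observability exactly when they include two agents of $W\cup P$ that do not share a group. By symmetry, the same holds for actuators and $W\cup P'$.

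The smallest sensor placements that tolerate $f$ failures have $f+2$ agents, and $P$ is one of them. Any two agents of such a placement must suffice, so it lies in $W\cup P$ and has at most $g$ agents in $W$. Likewise, an optimal actuator placement has $f+2$ agents and lies in $W\cup P'$. Any two separately optimal placements therefore satisfy
\[
|\mathcal I\cup\mathcal J|\geq2(f+2)-g=2g^2-3g+2 .
\]
On the other hand, $W$ is feasible for $\mathcal P_f$, because any $f$ failures leave at least $g+1$ of its agents. So $\OPT_f\leq g^2$, and decoupling loses a factor that tends to two. Since $\OPT_0=2$, Theorem~\ref{th:main} returns at most $g^2+O(g\sqrt{\ln g})$ agents, with a ratio that tends to one.

\section{Conclusions}\label{sec:conclusion}

For equal agent costs and each fixed number $f$ of failures, fault-tolerant joint input and output selection on an arbitrary digraph can be approximated in expected polynomial time within a factor that depends on neither $f$ nor $n$. The ratio tends to one as $\OPT_f/\OPT_0$ grows, and no polynomial-time approximation scheme exists for any fixed $f\geq1$ unless P${}={}$NP. The same upper bounds hold for fault-tolerant spanning sets of any fixed number of matroids.

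Our constants are large, and for small $f$ stacking has the better worst-case guarantee. The best constant ratio remains open, as does a deterministic algorithm. Proposition~\ref{prop:queries} concerns matroids given by an oracle. It leaves open whether explicitly given networks that are promised to be feasible admit a constant ratio in time polynomial in both $n$ and $f$.

\end{document}
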